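# D-GAP FUNCTIONS AND COVERAGE ERROR BOUNDS FOR STRONGLY MONOTONE VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gap functions bound the distance from a point to the solution set of a weak vector equilibrium problem. We bound the opposite error: the largest distance from a solution to a given set of $N$ points. Let the $m$ bifunctions be continuous, convex in the second variable and strongly monotone. We show that a set which comes within $\varepsilon$ of all solutions of all subproblems with $k+1$ criteria comes within $\varepsilon+O((kN^{1/k}\varepsilon)^{1/2})$ of every solution. The constant depends only on the monotonicity modulus and a Lipschitz constant. For fixed $k$, this gives a coverage test whose cost is polynomial in $m$, $N$ and $1/\varepsilon$ and, under the usual smoothness conditions, a D-gap function for finite sets. No polynomial-time test improves the exponent $1/2$ unless P = NP. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly with $k$. For unconstrained Lipschitz vector variational inequalities, a randomized test with polynomially many convex subproblems loses only a factor polynomial in the condition number and in $\log(mN)$.

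**Key words:** *vector equilibrium problem, D-gap function, error bound, coverage error, sparse scalarization, computational complexity*

**Mathematics Subject Classification:** *49J40, 90C29, 90C33, 90C60*

## 1 Introduction

Vector equilibrium problems include convex vector optimization problems and vector variational inequalities. Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and bifunctions $f=(f_1,\dots,f_m)$, the weak problem is

$$weakVEP:\qquad \text{find } x\in K \text{ such that } f(x,y)\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in K. \tag{1.1}$$

We denote its solution set by $S$.

The regularized gap function [9] and the D-gap function [21] give computable bounds on the distance to the solution of a strongly monotone variational inequality. They have been extended to scalar equilibrium problems [22] and to vector variational inequalities [4], and related merit functions exist for multiobjective optimization [18]. Charitha [3] constructed D-gap functions for (1.1) and proved that they bound $d(x,S)$.

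Charitha closes by proposing these functions as stopping criteria, and as a means of comparing the outputs of methods such as genetic algorithms. Such an output is a finite set $A$ that is meant to represent all of $S$. Put

$$e(Y,A)=\max_{y\in Y}d(y,A).$$

The Hausdorff distance between $A$ and $S$ is the larger of $e(A,S)$ and $e(S,A)$. Pointwise gap functions control the first quantity. They do not control the second, the *coverage error* [17]: a set consisting of one exact solution has zero gap.

The coverage error can be estimated by solving scalarized problems on a grid of weights, but the size of the grid is exponential in $m$. The approximation schemes of [15] are likewise polynomial for a fixed number of criteria; see [20] for the quality measures in current use. We ask which bounds on $e(S,A)$ can be computed in polynomial time when $m$ is part of the input.

Let the $f_i$ be continuous, convex in the second variable and strongly monotone. Let $S_k$ be the union of the solution sets of the subproblems with at most $k$ criteria. Our main error bound (Theorem 4.1) says that every set $A$ of $N$ points satisfies

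$$e(S,A)\le\varepsilon+\sqrt{2kN^{1/k}R\,\varepsilon},\qquad \varepsilon=e(S_{k+1},A). \tag{1.2}$$

Here $R$ is the ratio of a Lipschitz constant to the monotonicity modulus. Neither $m$ nor $n$ appears, and no differentiability or potential function is needed. For fixed $k$, the quantity $\varepsilon$ can be estimated from polynomially many scalar problems.

We then determine how far (1.2) can be improved by any efficient method.

- With constraints, the square root cannot be improved in polynomial time unless P = NP (Theorem 5.2).
- With constraints, the factor $N^{1/k}$ requires a running time with exponent proportional to $k$, under the Exponential Time Hypothesis (Theorem 5.1). Both lower bounds hold for quadratic objectives with condition number at most 3.
- For unconstrained Lipschitz vector variational inequalities, both losses can be avoided. A randomized test with polynomially many convex subproblems gives a linear bound, with a factor polynomial in the condition number and in $\log(mN)$ (Theorem 4.5).

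The closest earlier results that we know concern exact reduction to subproblems. For convex optimization, the number of criteria needed is bounded in terms of the number of variables [19, 5]; see [16] for Pareto reducibility of vector variational inequalities. Eppstein and Löffler [7] showed that the vertices of a polyhedron whose bounded faces have small dimension are determined by few constraints. These dimension bounds are hypotheses on the problem. In (1.2) their role is taken by the cardinality of $A$, so the bound can be checked a posteriori.

Section 2 contains a partition lemma and a fixed point result for sparse weights. Section 3 defines the D-gap function of a finite set. The error bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 gives examples and a stopping rule.

## 2 Sparse Scalarization

The following assumption holds throughout. Norms are Euclidean unless marked otherwise.

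**Assumption A.** Each $f_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous, $f_i(x,x)=0$, and $f_i(x,\cdot)$ is convex. There is $\mu>0$ such that
$$f_i(x,y)+f_i(y,x)\le-\mu\|x-y\|^2\qquad\forall x,y\in K,\ 1\le i\le m.$$

Let $\Delta$ be the unit simplex of $\mathbb R^m$, with vertices $e_i$, and put $f_\xi=\sum_i\xi_if_i$. For $\xi\in\Delta$ there is a unique $x(\xi)\in K$ with $f_\xi(x(\xi),y)\ge0$ for all $y\in K$ [2]. Moreover,
$$S=\{x(\xi):\xi\in\Delta\};$$
see [11] and [3, Theorem 2.1]. Let $\Delta_k$ consist of the weights with at most $k$ nonzero entries. Then $S_k=x(\Delta_k)$.

Fix $x_0\in K$ and subgradients $s_i$ of $f_i(x_0,\cdot)$ at $x_0$. For $x=x(\xi)$,
$$\mu\|x-x_0\|^2\le-f_\xi(x_0,x)\le\max_i\|s_i\|\,\|x-x_0\|,$$
so $S$ is bounded. By continuity and convexity, there is $G>0$ such that $f_i(x,\cdot)$ is $G$-Lipschitz on $\operatorname{conv}S$ for all $x\in S$ and all $i$. We put $R=G/\mu$.

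**Lemma 2.1.** *We have $\|x(\xi)-x(\xi')\|\le R\|\xi-\xi'\|_1$ on $\Delta$. Consequently, for every continuous $\lambda:\mathbb R^n\to\Delta$ there is $\xi\in\Delta$ with $\xi=\lambda(x(\xi))$.*

*Proof.* For $x=x(\xi)$ and $x'=x(\xi')$,
$$\mu\|x-x'\|^2\le-f_\xi(x',x)\le f_{\xi'}(x',x)-f_\xi(x',x)\le G\|\xi-\xi'\|_1\|x-x'\|.$$
The second statement follows from Brouwer's theorem. □

In particular, $S$ is compact and connected, and each $S_k$ is compact.

The next lemma is not new in substance. Its proof is the minimal separator argument of [1, Theorem 2.4], which goes back to Guth and Papasoglu. A closely related colouring result is in [13].

**Lemma 2.2.** *Let $A$ be a metric space with $N$ points, let $s>0$, and let $k\ge1$ be an integer. Then $A$ can be partitioned into clusters, each having one of $k$ colours, so that:*

(i) *each cluster lies in a closed ball with centre in $A$ and radius $(kN^{1/k}-1)s$;*

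(ii) *distinct clusters of the same colour are at distance greater than $s$.*

*Proof.* Let $t\ge0$ be the least integer with $\binom{t+1+k}{k}>N$. Then $N\ge\binom{t+k}{k}\ge((t+k)/k)^k$, so $t\le kN^{1/k}-1$.

Join two points when their distance is at most $s$. Call $Y\subseteq A$ *small* if each component of the graph induced on $Y$ lies in a closed ball of radius $ts$ with centre in $A$. Put $V_0=A$. For $1\le l\le k$, choose $V_l\subseteq V_{l-1}$ of least cardinality such that $V_{l-1}\setminus V_l$ is small. The components of this difference will be the clusters of colour $l$. It remains to show that $V_k$ is empty.

Suppose that $v\in V_k$. Let $B_j$ be the closed ball of radius $js$ about $v$, and put $D_0=\{v\}$ and $D_j=B_j\setminus B_{j-1}$. For $1\le j\le t+1$, let
$$Z=(V_l\setminus B_j)\cup(V_{l-1}\cap D_j).$$
The set $V_{l-1}\setminus Z$ consists of a subset of $B_{j-1}$ and a subset of $(V_{l-1}\setminus V_l)\setminus B_j$. No edge joins these two parts, so $V_{l-1}\setminus Z$ is small. Hence $|Z|\ge|V_l|$, that is,
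$$|V_{l-1}\cap D_j|\ge|V_l\cap B_j|.$$
This also holds for $j=0$. Summation gives $|V_{l-1}\cap B_j|\ge\sum_{i=0}^j|V_l\cap B_i|$.

Starting from $|V_k\cap B_j|\ge1$, induction yields $|V_{k-l}\cap B_j|\ge\binom{j+l}{l}$ for $j\le t+1$. Thus $N\ge\binom{t+1+k}{k}$, a contradiction. □

The following result is the main tool. Its hypothesis concerns only $S_{k+1}$, although the fixed point is sought in all of $\Delta$. The spare weight $e_1$ plays the role of the missing label in the Lemke–Howson method [14].

**Proposition 2.3.** *Let $P\subset\mathbb R^n$ be a finite union of polytopes of dimension at most $k-1$, and let $\pi:S_{k+1}\to P$ be continuous. If the open sets $O_1,\dots,O_m$ cover $P$, then there is $\xi\in\Delta_k$ such that*
$$\pi(x(\xi))\in O_i\qquad\text{whenever }\xi_i>0.$$

*Proof.* The covering dimension of $P$ is at most $k-1$. Hence $P$ is a union of compact sets $P_i\subseteq O_i$ such that no point belongs to more than $k$ of them [6]. The compact sets $C_i=\pi^{-1}(P_i)$ cover $S_{k+1}$, and any $k+1$ of them have empty intersection.

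For $\tau>0$, put $u_i(x)=\max\{0,\tau-d(x,C_i)\}$, with $u_i=0$ if $C_i$ is empty. By compactness, for small $\tau$:

- at most $k$ of the $u_i$ are positive at any point of $\mathbb R^n$;
- $\pi(x)\in O_i$ whenever $x\in S_{k+1}$ and $u_i(x)>0$.

The nonnegative vector
$$u(x)+d(x,S_{k+1})\,e_1$$
never vanishes. Dividing it by the sum of its entries gives a continuous map $\lambda:\mathbb R^n\to\Delta_{k+1}$. By Lemma 2.1, there is $\xi=\lambda(x(\xi))$.

Since $\xi\in\Delta_{k+1}$, we have $x(\xi)\in S_{k+1}$, so the term containing $e_1$ is zero. Therefore $\xi$ is proportional to $u(x(\xi))$, which gives both conclusions. □

## 3 D-Gap Functions for Finite Sets

For an integer $q\ge1$, let
$$W_{k,q}=\{\xi\in\Delta_{k+1}:q\xi\in\mathbb Z^m\},\qquad |W_{k,q}|\le m^{k+1}(q+1)^k.$$
By rounding its nonzero entries, each $\xi\in\Delta_{k+1}$ can be moved into $W_{k,q}$ by a change of $\ell_1$-norm at most $(k+1)/q$. Lemma 2.1 gives
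$$e\big(S_{k+1},x(W_{k,q})\big)\le(k+1)R/q. \tag{3.1}$$

In this section we also impose conditions C1) and C2) of [3]. We take C2) in the inner product form used in [3, Examples 5.4 and 5.5].

**Assumption C.** Each $f_i(x,\cdot)$ is differentiable. For all $x,x',y\in\mathbb R^n$, the vector $w=\nabla_yf_i(x,y)-\nabla_yf_i(x',y)$ satisfies
$$\|w\|\le L\|x-x'\|,\qquad\langle w,x-x'\rangle\ge\mu\|x-x'\|^2.$$

Fix $0<\alpha<\beta$ and put
$$\psi_\alpha(a,\xi)=\max_{y\in K}\Big\{-f_\xi(a,y)-\frac\alpha2\|y-a\|^2\Big\},\qquad D(a,\xi)=\psi_\alpha(a,\xi)-\psi_\beta(a,\xi).$$
The function $\phi_{\alpha\beta}$ of [3], for this regularizer, is $\min_{\xi\in\Delta}D(a,\xi)$. We minimize over the points instead, and maximize over sparse weights.

**Definition 3.1.** The *D-gap function of a nonempty finite set* $A\subset\mathbb R^n$ is
$$\Phi_{k,q}(A)=\max_{\xi\in W_{k,q}}\ \min_{a\in A}\ D(a,\xi).$$

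Its evaluation uses the bifunctions $f_i(a,\cdot)$ only for $a\in A$. The lower estimate in the next lemma is essentially contained in [3, Proposition 3.4 and Theorem 4.3].

**Lemma 3.2.** *Under Assumption C, for all $a\in\mathbb R^n$ and $\xi\in\Delta$,*
$$c_1\|a-x(\xi)\|\le\sqrt{D(a,\xi)}\le c_2\|a-x(\xi)\|,$$
*where*
$$c_1=\sqrt{\tfrac{\beta-\alpha}2}\,\frac\mu{L+\beta},\qquad c_2=\sqrt{\tfrac{\beta-\alpha}2}\,\frac{L+\alpha}\alpha.$$

*Proof.* Let $y_\alpha$ and $y_\beta$ be the two maximizers. Substituting each into the other problem gives
$$\tfrac{\beta-\alpha}2\|a-y_\beta\|^2\le D(a,\xi)\le\tfrac{\beta-\alpha}2\|a-y_\alpha\|^2. \tag{3.2}$$
Write $x=x(\xi)$, $y=y_\alpha$, $v=a-y$, $z=a-x$ and $w=\nabla_yf_\xi(a,y)-\nabla_yf_\xi(x,y)$. Optimality of $y$ and convexity give
$$\langle\nabla_yf_\xi(a,y)-\alpha v,\,x-y\rangle\ge0,\qquad\langle\nabla_yf_\xi(x,y),\,y-x\rangle\ge f_\xi(x,y)\ge0.$$
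Adding these, we obtain $\langle w-\alpha v,v-z\rangle\ge0$. Hence
$$\mu\|z\|^2+\alpha\|v\|^2\le(L+\alpha)\|v\|\,\|z\|.$$
Thus $\frac{\mu}{L+\alpha}\|z\|\le\|v\|\le\frac{L+\alpha}\alpha\|z\|$. The same holds with $\beta$ in place of $\alpha$, and (3.2) completes the proof. □

## 4 Error Bounds

Some of the bounds improve under the following assumption, which implies Assumption C.

**Assumption U.** $K=\mathbb R^n$ and $f_i(x,y)=\langle F_i(x),y-x\rangle$, where each $F_i$ is $L$-Lipschitz. We write $\kappa=L/\mu$ and $F_\xi=\sum_i\xi_iF_i$.

In this case $F_\xi(x(\xi))=0$, and
$$\mu\|x-x(\xi)\|\le\|F_\xi(x)\|\le L\|x-x(\xi)\|\qquad\forall x\in\mathbb R^n. \tag{4.1}$$

**Theorem 4.1.** *Let Assumption A hold, let $A\subset\mathbb R^n$ have $N\ge1$ points, and let $k\ge1$. If $e(S_{k+1},A)\le\varepsilon$, then*
$$e(S,A)\le\varepsilon+\sqrt{2kN^{1/k}R\,\varepsilon}. \tag{4.2}$$
*If Assumption U also holds, then*
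$$e(S,A)\le(1+2\kappa kN^{1/k})\,\varepsilon. \tag{4.3}$$

*Proof.* By passing to a limit, we may assume that $e(S_{k+1},A)<\varepsilon$. Delete the points of $A$ whose open $\varepsilon$-balls miss $S_{k+1}$, and put $\rho=2kN^{1/k}\varepsilon$.

We first construct a map to a polyhedron, by the classical nerve construction. Apply Lemma 2.2 with $s=2\varepsilon$. For each cluster $Q$, let $U_Q$ be the union of the open $\varepsilon$-balls about its points. These sets cover $S_{k+1}$. Sets of the same colour are disjoint, so no point lies in more than $k$ of them.

Choose $c_Q\in S_{k+1}$ within $\varepsilon$ of the centre of the ball containing $Q$. Every point of $U_Q$ is then within $\rho$ of $c_Q$. Let $(\theta_Q)$ be a partition of unity on $S_{k+1}$ subordinate to this cover, and define
$$\pi(x)=\sum_Q\theta_Q(x)c_Q.$$
Then $\|\pi(x)-x\|\le\rho$. The image of $\pi$ lies in the union $P\subseteq\operatorname{conv}S$ of the convex hulls of at most $k$ of the points $c_Q$.

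Now fix $y\in S$ and $\sigma>0$. Since $y$ solves (1.1) and $P\subseteq K$, the open sets
$$O_i=\{p\in\mathbb R^n:f_i(y,p)>-\sigma\}$$
cover $P$. Proposition 2.3 gives $\xi\in\Delta_k$ such that $x=x(\xi)$ and $p=\pi(x)$ satisfy $f_\xi(y,p)>-\sigma$. Since $f_\xi(x,y)\ge0$, strong monotonicity yields
$$\mu\|x-y\|^2\le-f_\xi(y,x)\le\sigma+f_\xi(y,p)-f_\xi(y,x). \tag{4.4}$$
The last difference is at most $G\rho$. As $d(x,A)\le\varepsilon$, letting $\sigma\downarrow0$ proves (4.2).

Under Assumption U, the last difference in (4.4) equals $\langle F_\xi(y),p-x\rangle$. By (4.1), it is at most $L\|x-y\|\rho$. Hence $\|x-y\|\le\kappa\rho+\sqrt{\sigma/\mu}$, which gives (4.3). □

**Theorem 4.2.** *Let Assumptions A and C hold, let $|A|=N$, and put*
$$\gamma=\frac{\sqrt{\Phi_{k,q}(A)}}{c_1}+\frac{(k+1)R}q.$$
*Then*
$$\frac{\sqrt{\Phi_{k,q}(A)}}{c_2}\le e(S,A)\le\gamma+\sqrt{2kN^{1/k}R\gamma}.$$
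*Under Assumption U, we also have $e(S,A)\le(1+2\kappa kN^{1/k})\gamma$.*

*Proof.* By Lemma 3.2, $e(x(W_{k,q}),A)$ lies between $\sqrt{\Phi_{k,q}(A)}/c_2$ and $\sqrt{\Phi_{k,q}(A)}/c_1$. Apply (3.1) and Theorem 4.1. □

Together with the pointwise bounds of [3], this bounds the Hausdorff distance between $A$ and $S$. To compare our bounds with all other computable ones, we use the following notion.

**Definition 4.3.** A *coverage test with guarantee $h$* receives the problem with its constants, a set $A$ of $N$ points and a tolerance $\varepsilon>0$. It must accept if $e(S,A)\le\varepsilon$ and reject if $e(S,A)>h$. In the remaining case it may give either answer.

**Corollary 4.4.** *Let Assumption A hold, let $k\ge1$ and $0<\varepsilon\le R$, and put $q=\lceil(k+1)R/\varepsilon\rceil$. There is a coverage test with guarantee*
$$7\sqrt{kN^{1/k}R\,\varepsilon}$$
*that solves at most $m^{k+1}(q+1)^k$ scalar equilibrium problems, each to within distance $\varepsilon$.*

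*Proof.* Compute $x(\xi)$ to within $\varepsilon$ for each $\xi\in W_{k,q}$. Accept if and only if all the computed points are within $2\varepsilon$ of $A$. The test accepts when $e(S,A)\le\varepsilon$. Conversely, acceptance and (3.1) imply $e(S_{k+1},A)\le4\varepsilon$, and (4.2) applies. □

### 4.1 A special case: unconstrained vector variational inequalities

Taking $k$ of order $\log N$ makes the factor in (4.3) logarithmic in $N$, but the number of weights is then no longer polynomial. We avoid this by replacing the criteria with suitable mixtures, of which only a few are needed near each point.

In the next theorem, arithmetic is exact. Each of the following counts as one step: drawing a Gaussian vector, evaluating some $F_i$, computing some $x(\xi)$, and solving a convex program over $\Delta$ with linear or quadratic objective and constraints.

**Theorem 4.5.** *Let Assumptions A and U hold, and put $\Lambda=\lceil1000\,\kappa\ln(2mN)\rceil$. There is a randomized coverage test with guarantee $\Lambda^{13}\varepsilon$ whose number of steps is polynomial in $m$, $n$, $N$ and $\kappa$. It always accepts if $e(S,A)\le\varepsilon$. It rejects with probability at least $2/3$ if $e(S,A)>\Lambda^{13}\varepsilon$.*

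*Proof.* Divide the $F_i$ by $\mu$, so that $\mu=1$ and $L=\kappa$. Put
$$l=\Big\lceil\frac{\ln(2N)}{\ln\Lambda}\Big\rceil,\qquad r=\Lambda^{12},\qquad b=\Lambda^9.$$
Then $2N\le\Lambda^l\le2N\Lambda$ and $l\le3\ln(2mN)\le\Lambda/240$.

*Step 1: normalization.* For $a\in A$, let $\xi_a$ minimize $\|F_\xi(a)\|$ over $\Delta$. If the minimum exceeds $\kappa\varepsilon$, then $d(a,S)>\varepsilon$ by (4.1), and we delete $a$. Otherwise we replace $a$ by $x(\xi_a)$, which is within $\kappa\varepsilon$ of it. Reject if no point remains.

Take $2\kappa\varepsilon$ as the unit of length, rescaling the $F_i$ so that $\mu$ and $L$ are unchanged. We now have $A\subseteq S$, $|A|\le N$ and $F_{\xi_a}(a)=0$. It suffices to accept when $e(S,A)\le1$ and to reject when $e(S,A)>r+2$.

Reject if $d(x(e_1),A)>1$, or if some $a\in A$ has $\|a-x(e_1)\|>2N$. Neither occurs when $e(S,A)\le1$, because $S$ is connected.

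*Step 2: local subspaces.* Fix $a\in A$ and let $C_a=\operatorname{conv}\{F_1(a),\dots,F_m(a)\}$, which contains $0$. Starting from $T=\{0\}$, we enlarge a subspace $T$ while $\dim T<l$. Let $\Pi$ be the orthogonal projection onto $T$, and put
$$\Xi=\{\xi\in\Delta:\|\Pi F_\xi(a)\|\le r\},\qquad h=\max_{\xi\in\Xi}\|(I-\Pi)F_\xi(a)\|.$$

Draw a standard Gaussian vector $g$ and maximize $\langle g,(I-\Pi)F_\xi(a)\rangle$ over $\Xi$. By fixing the value of $\Pi F_\xi(a)$ and passing to a basic optimal solution of the resulting linear program, we obtain a maximizer $\xi$ with at most $l$ nonzero entries. Put $w=(I-\Pi)F_\xi(a)$.

With probability greater than $0.15$, we have $\langle g,w\rangle\ge h$; this follows by comparison with a fixed vector attaining $h$. Next consider the at most $m^l$ subspaces spanned by $l$ of the vectors $(I-\Pi)F_i(a)$, with repetitions allowed. By Gaussian concentration, the probability that $g$ has a projection longer than $\Lambda$ on one of them is at most $m^le^{-\Lambda^2/8}<0.01$. Thus
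$$\|w\|\ge h/\Lambda \tag{4.5}$$
with probability at least $0.1$. Repeat the draw $O(\ln(2Nl))$ times and keep the longest $w$. With probability at least $2/3$, (4.5) then holds in all of the at most $Nl$ rounds of the algorithm.

If $\|w\|\le b$, stop enlarging $T$. If (4.5) holds, we then have
$$d(v,T)\le\Lambda b\qquad\text{for all }v\in C_a\text{ with }\|v\|\le r. \tag{4.6}$$
If $\|w\|>b$, adjoin the vector $(b/\|w\|)F_\xi(a)$ to $T$. This vector belongs to $C_a$, has norm at most $2r$, and is at distance $b$ from the previous subspace.

Reject if $\dim T$ reaches $l$. To justify this, let $v_1,\dots,v_l$ be the adjoined vectors. The $\Lambda^l$ vectors
$$v=\Lambda^{-2}\sum_jn_jv_j,\qquad n_j\in\{0,\dots,\Lambda-1\},$$
belong to $C_a$ and have norm at most $2r$. They are pairwise at least $b/\Lambda^2=\Lambda^7$ apart, as the last differing coefficient shows.

Write $v=F_{\xi_v}(a)$, put $t=\Lambda^{-6}$, and let $x_v\in S$ be the zero of $F_{\xi_a}+tF_{\xi_v}$. Strong monotonicity gives $\|x_v-a\|\le2tr$. Hence
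$$\|F_{\xi_a}(x_v)+tv\|=t\,\|F_{\xi_v}(x_v)-F_{\xi_v}(a)\|\le2\kappa t^2r=2\kappa.$$
For $v\ne v'$, it follows that $\kappa\|x_v-x_{v'}\|\ge\Lambda-4\kappa>2\kappa$. So $S$ contains more than $N$ points with mutual distances greater than 2, and $e(S,A)>1$.

*Step 3: labels.* For each $a$, take the points of norm at most $r+b$ in a cubic lattice of mesh $b/\sqrt l$ in $T$. There are at most $\Lambda^{4l}$ of them. Project them onto $C_a$, and record for each projection $v$ a weight $\xi$ with $F_\xi(a)=v$. Projection is nonexpansive. Thus, if (4.6) holds, each vector of $C_a$ of norm at most $r$ is within $2\Lambda^{10}$ of a recorded vector.

Let $\mathcal T$ be the set of all recorded pairs $(a,v)$. Put $k=5l$, so that $|\mathcal T|\le\Lambda^k$. On $\mathbb R^n\times\mathbb R^n$ use the metric
$$\delta\big((x,v),(x',v')\big)=\max\{\|x-x'\|,\ \Lambda^{-10}\|v-v'\|\}.$$
Apply Lemma 2.2 to $\mathcal T$ with $k$ colours and $s=12$. Each cluster $Q$ lies within $12k\Lambda\le\Lambda^2/4$ of a pair $(a_Q,v_Q)\in\mathcal T$. Let $\xi_Q$ be the weight recorded for that pair.

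For $z\in\mathcal T$, let $\mathcal L(z)$ be the list of clusters within distance 6 of $z$. It contains at most one cluster of each colour.

*Step 4: the test.* For each $z\in\mathcal T$, consider the weights
$$(1-t)\sum_{Q\in\mathcal L(z)}\theta_Q\xi_Q+te_1. \tag{4.7}$$
Here $\theta$ is a probability vector with $\Lambda^{13}\theta$ integral, and $t\in[0,1]$ has $N\Lambda^{13}t$ integral. Reject if the solution for one of these weights is at distance greater than 1 from $A$. Otherwise accept.

The number of weights is $N\Lambda^{O(l)}=(N\Lambda)^{O(1)}$, so the number of steps is polynomial. The algorithm never rejects when $e(S,A)\le1$.

*Step 5: correctness.* Suppose that the algorithm reaches Step 4, that (4.5) held in every round, and that $y=x(\xi^*)$ satisfies $d(y,A)>r+2$.

Let $v(x)$ be the projection of $F_{\xi^*}(x)$ onto the ball of radius $r$ about $0$, and put $z(x)=(x,v(x))$. The map $v$ is $\kappa$-Lipschitz, and $v(a)\in C_a$ for $a\in A$. Hence
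$$d(x,A)\le2\quad\Longrightarrow\quad\delta(z(x),\mathcal T)<3.$$
Put $u_Q(x)=\max\{0,3-\delta(z(x),Q)\}$. The vector
$$\sum_Qu_Q(x)\xi_Q+\max\{0,d(x,A)-2\}\,e_1$$
never vanishes. Normalize it to a continuous map $\lambda:\mathbb R^n\to\Delta$. Lemma 2.1 gives $\xi=\lambda(x)$ with $x=x(\xi)$, so $F_\xi(x)=0$.

If $u_Q(x)>0$, then $\delta(z(x),(a_Q,v_Q))\le\Lambda^2/2$, and therefore
$$\|F_{\xi_Q}(x)-v(x)\|\le\kappa\Lambda^2/2+\Lambda^{12}/2<r. \tag{4.8}$$

Suppose first that $d(x,A)\le2$. Then $\|x-y\|>r$, so $\|v(x)\|=r$ by (4.1). Also, $\xi$ is a convex combination of weights satisfying (4.8). This contradicts $F_\xi(x)=0$.

Hence $d(x,A)>2$. Some $u_Q(x)$ is positive, since otherwise $x=x(e_1)$, which Step 1 excludes. Choose $z\in\mathcal T$ with $\delta(z(x),z)<3$. Every cluster with $u_Q(x)>0$ belongs to $\mathcal L(z)$. So $\xi$ has the form (4.7), with $\theta$ and $t$ not necessarily on the grids.

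For these clusters, $\|F_{\xi_Q}(x)\|\le2r$ by (4.8). Moreover, $\|F_1(x)\|\le\kappa(2N+3)$ by Step 1. Rounding $t$ and the nonzero entries of $\theta$ gives a tested weight $\xi'$ with
$$\|F_{\xi'}(x)\|\le\frac{2rk}{\Lambda^{13}}+\frac{2r+\kappa(2N+3)}{N\Lambda^{13}}<1.$$
By (4.1), $\|x(\xi')-x\|<1$. Thus $d(x(\xi'),A)>1$, and the algorithm rejects. □

**Remark 4.6.** Under Assumption U, (4.1) shows that $\min_{\xi\in\Delta}\|F_\xi(a)\|$ lies between $\mu\,d(a,S)$ and $L\,d(a,S)$. Therefore Theorem 4.5 also holds with the Hausdorff distance in place of $e(S,A)$: reject in addition if this minimum exceeds $L\varepsilon$ for some $a\in A$.

## 5 Lower Bounds

We now show that both losses in Corollary 4.4 are unavoidable in the presence of constraints. Let $\mathcal Q$ be the class of problems $f_i(x,y)=\langle\nabla g_i(x),y-x\rangle$ with the following properties.

- Each $g_i$ is a rational quadratic function with Hessian eigenvalues in $[1/2,3/2]$ and $\|\nabla g_i(0)\|\le2$.
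- The set $K$ contains $0$. It is either the product of a Euclidean space and a rotated second-order cone, or a rational linear image of a polytope given by rational inequalities.

Here $x(\xi)$ minimizes $g_\xi=\sum_i\xi_ig_i$ over $K$. We have $\|x(\xi)\|\le4$, so we may take $\mu=1/2$ and $G=8$.

The input of a test consists of the problem, a rational set $A$, and the integer $1/\varepsilon$ in unary. Let $\ell$ be its length. The scalar problems can be solved to accuracy $\varepsilon$ in polynomial time. Thus, for fixed $k$, Corollary 4.4 gives
$$\text{guarantee }O\big(N^{1/(2k)}\varepsilon^{1/2}\big)\quad\text{in time }\ell^{O(k)}. \tag{5.1}$$

By the sparsification lemma [12], the Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{c_0s})$. Tests in this section are deterministic.

**Theorem 5.1.** *Assume ETH. There are constants $c>0$ and $p_0$ with the following property. For every integer $p\ge p_0$, every $\theta\in(0,1]$ and every $C>0$, no coverage test for $\mathcal Q$ with guarantee*
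$$C(\ln2m)^CN^{\theta/p}\varepsilon^\theta$$
*runs in time $O(\ell^{cp})$.*

*Proof.* Fix $p\ge3$. We use the standard device of splitting a formula with $s$ clauses into $p$ groups of at most $\lceil s/p\rceil$ clauses. Let $V_j$ be the set of assignments to the variables of group $j$ that satisfy its clauses. We may assume that each $V_j$ is nonempty. The criteria are indexed by the disjoint union of the $V_j$.

Introduce one coordinate for each pair $\{j,j'\}$ of groups and each assignment to their common variables. For $v\in V_j$, let $b_v$ be the zero-one vector that records, for every $j'\ne j$, the restriction of $v$ to the variables shared with group $j'$. Then $\|b_v\|^2=p-1$. For $v,v'$ in different groups, $\langle b_v,b_{v'}\rangle$ equals 1 if they agree on their common variables, and 0 otherwise.

Write $x=(u,w,\sigma,\tau)$, where $u\in\mathbb R^p$ and $w$ has the coordinates just described. Put $\omega=1-2/p-1/p^2$, and define
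$$K=\{x:\ \sigma\ge0,\ \tau\ge0,\ \|w\|^2\le\sigma\tau\},$$
$$g_v(x)=\tfrac12\|x\|^2-u_j+\frac{(\omega+pu_j)\sigma+\tau-2\langle b_v,w\rangle}{2p}\qquad(v\in V_j).$$
The Hessian eigenvalues are $1/2$, $1$ and $3/2$, and $\|\nabla g_v(0)\|^2\le2$. So this problem belongs to $\mathcal Q$.

Given $\xi$, put $t_j=\sum_{v\in V_j}\xi_v$, $b_\xi=\sum_v\xi_vb_v$ and $x_t=(t,0,0,0)$. Then
$$\nabla g_\xi(x_t)=\frac1{2p}\big(0,\,-2b_\xi,\,r(t),\,1\big),\qquad r(t)=\omega+p\|t\|^2. \tag{5.2}$$

*Suppose that the formula is unsatisfiable.* We claim that $\|b_\xi\|^2\le r(t)$. For fixed $t$, convexity reduces the claim to weights that use one assignment from each group. Two of these assignments disagree, so
$$\|b_\xi\|^2\le(p-2)\|t\|^2+1-2\min_jt_j^2.$$
For each $j$,
$$2t_j^2\ge p^{-2}-2(t_j-1/p)^2\ge p^{-2}-2(\|t\|^2-1/p).$$
Substitution proves the claim.

On $K$ we therefore have $r(t)\sigma+\tau\ge2\sqrt{r(t)\sigma\tau}\ge2\langle b_\xi,w\rangle$. By (5.2), $x(\xi)=x_t$. Thus $S$ is the set of all $x_t$ with $t$ in the unit simplex of $\mathbb R^p$.

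*Suppose that the formula is satisfiable.* Let $\xi$ give weight $1/p$ to each of the $p$ restrictions of a satisfying assignment. Then $t_j=1/p$, $\|b_\xi\|^2=2-2/p$ and $r(t)=\|b_\xi\|^2-p^{-2}$. The vector $d=(0,b_\xi,1,\|b_\xi\|^2)$ belongs to $K$ and satisfies
$$\|d\|\le3,\qquad\langle\nabla g_\xi(x_t),d\rangle=-\frac1{2p^3}.$$
Since $K$ is a convex cone, $\langle\nabla g_\xi(x(\xi)),d\rangle\ge0$. The gradient is $3/2$-Lipschitz, so $\|x(\xi)-x_t\|\ge1/(9p^3)$.

Write $x(\xi)=(u,w,\sigma,\tau)$. Stationarity in $u$ gives $u=t-\sigma t/2$, whence $\|x(\xi)-x_t\|\le\frac32\|(w,\sigma,\tau)\|$. So $x(\xi)$ is at distance at least $1/(14p^3)$ from $\mathbb R^p\times\{0\}$.

*The set $A$.* Let $q=2^{\lceil s/p^2\rceil}$ and $\varepsilon=1/q$. Let $A$ consist of the points $x_t$ with $t$ in the unit simplex and $pqt$ integral. Then $N\le(2pq)^{p-1}$. We have $e(S,A)\le\varepsilon$ in the unsatisfiable case, and $e(S,A)\ge1/(14p^3)$ in the satisfiable case.

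For fixed $p$, the guarantee in the statement is $O(s^Cq^{-\theta/p})$, which tends to 0 as $s\to\infty$. Hence the test decides satisfiability for all large $s$.

Finally, for fixed $p$, both $m$ and $n$ are $O(8^{s/p})$, and $N=O(2^{s/p})$. The input therefore has length $O(2^{C_1s/p})$ and can be built within that time, for an absolute constant $C_1$. Taking $c=c_0/C_1$ and $p_0\ge\max\{3,C_1/c_0\}$ contradicts ETH. □

For $\theta=1/2$ and $p=k$, the theorem matches (5.1) up to the constant in the exponent of the running time. It also excludes, under ETH, every polynomial-time guarantee of the form $C(\ln 2mN)^C\varepsilon^\theta$ on $\mathcal Q$.

The next reduction builds on the hardness of polytope containment, for which see [8].

**Theorem 5.2.** *Let $\theta>1/2$ and $C>0$. Unless P = NP, there is no polynomial-time coverage test for $\mathcal Q$ with guarantee $(mn)^C\varepsilon^\theta$. This holds even when $A=\{0\}$ and all the Hessians are the identity.*

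*Proof.* It is NP-hard to decide whether a graph with $s$ edges has a cut of size at least $j$, where $1\le j\le s$ [10]. Let $B$ be its signed edge-vertex incidence matrix, and define polytopes in $\mathbb R^s$ by
$$P_0=\{u:\|u\|_1\le2(j-1)\},\qquad P_1=\{Bz:\|z\|_\infty\le1\}.$$
The number $M=\max_{u\in P_1}\|u\|_1$ is twice the size of a maximum cut. Both polytopes lie in the Euclidean ball of radius $2s$.

For an integer $D\ge2$, to be fixed below, put $\delta=(2s)^{-D}$ and $\varepsilon=2s^2\delta^2$. Let
$$K=\operatorname{conv}\big((s\delta^2P_0\times\{0\})\cup(s\delta^2P_1\times\{\delta\})\big).$$
This is the image of the set
$$\{(u^0,z,\sigma):\ \|u^0\|_1\le2(j-1)(1-\sigma),\ \|z\|_\infty\le\sigma\le1\}$$
under the map $(u^0,z,\sigma)\mapsto(s\delta^2(u^0+Bz),\delta\sigma)$. Splitting $u^0$ into two nonnegative vectors gives a description of polynomial size.

For $x=(u,x_{s+1})$, take the $2s$ objectives $\frac12\|x\|^2\pm u_i$. Their convex combinations are exactly the functions
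$$\tfrac12\|x\|^2-\langle y,u\rangle,\qquad\|y\|_1\le1. \tag{5.3}$$

If there is no cut of size at least $j$, then $P_1\subseteq P_0$. Replacing the last coordinate by zero then preserves feasibility. Thus $S\subseteq s\delta^2P_0\times\{0\}$, and $e(S,\{0\})\le\varepsilon$.

If there is such a cut, then $M\ge2j$. Choose $u^*\in P_1$ with $\|u^*\|_1=M$, and choose $y\in\{\pm1/s\}^s$ with $\langle y,u^*\rangle=M/s$. At a feasible point with last coordinate $\sigma\delta$, the function (5.3) is at least $-\delta^2(M-2(1-\sigma))$. At the feasible point $(s\delta^2u^*,\delta)$, it is at most
$$\tfrac12(\delta^2+4s^4\delta^4)-\delta^2M\le\delta^2(1-M).$$
Its minimizer therefore has $\sigma\ge1/2$, and $e(S,\{0\})\ge\delta/2$.

Here $m=2s$ and $n=s+1$. Since $2\theta>1$, a sufficiently large $D$, depending only on $\theta$ and $C$, gives $(mn)^C\varepsilon^\theta<\delta/2$. The integer $1/\varepsilon$ is polynomial in $s$, so the test would decide the cut problem in polynomial time. □

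## 6 Applications

**Example 6.1.** Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex, and possibly nonsmooth. The bifunctions $g_i'(x;y-x)$ used in [3] may be discontinuous. Take instead
$$f_i(x,y)=g_i(y)-g_i(x)-\frac\mu2\|y-x\|^2.$$
These satisfy Assumption A, and $x(\xi)$ is the minimizer of $\sum_i\xi_ig_i$ over $K$. Thus $S$ is the weak Pareto set. Corollary 4.4 tests how well the output of any method, such as a genetic algorithm, covers this set.

**Example 6.2.** Let $m=n=k+2$, $K=\mathbb R^n$ and $F_i(x)=x-e_i$. Then $S=\Delta$, and $S_{k+1}$ is its relative boundary. For $A=W_{k,q}$ and fixed $k$, we have $N=O(q^k)$ and $e(S_{k+1},A)=O(1/q)$. However, the barycentre is at distance at least $1/m$ from $A$. Hence the factor $N^{1/k}$ in Theorem 4.1 cannot be replaced by a smaller power of $N$.

Theorem 4.1 also gives a stopping rule. Let $\mathcal N(\varepsilon)$ be the least number of closed $\varepsilon$-balls that cover $S$. The rule does not require this number to be known.

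**Corollary 6.3.** *Let Assumption A hold, with $m\ge2$. Let $0<\varepsilon\le R$ and $0<\eta\le1$, and put $M=(2mR/\varepsilon)^\eta$. By solving at most*
$$2(2mR/\varepsilon)^4\,\mathcal N(\varepsilon)^{2/\eta}$$
*scalar equilibrium problems exactly, one can find $A\subseteq S$ with*
$$|A|\le\mathcal N(\varepsilon),\qquad e(S,A)\le3\varepsilon+\sqrt{6mMR\varepsilon}.$$

*Proof.* Put $q=\lceil mR/\varepsilon\rceil$. For $k=1,2,\dots$, choose a maximal subset $A$ of $x(W_{k,q})$ with mutual distances greater than $2\varepsilon$. Stop when $|A|\le M^k$ or $k=m-1$.

At every stage, $|A|\le\mathcal N(\varepsilon)$, and $e(S_{k+1},A)\le3\varepsilon$ by (3.1). At termination, the error bound follows from (4.2), or from $S_m=S$.

The final $k$ is at most $1+\ln\mathcal N(\varepsilon)/\ln M$. Stage $k$ solves at most $(m(q+1))^{k+1}\le M^{2(k+1)/\eta}$ problems. Summing this geometric series gives the stated count. □

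## 7 Conclusions

For strongly monotone vector equilibrium problems, the coverage error of a finite set is controlled by subproblems with few criteria. The number of criteria required depends on the size of the set, and not on the dimensions of the problem. With constraints, the exponent $1/2$ is optimal for polynomial-time tests unless P = NP, and the dependence of the running time on $k$ has the optimal order in the exponent under ETH. For unconstrained Lipschitz vector variational inequalities, a linear bound is available with a factor polynomial in $\kappa$ and $\log(mN)$.

We have not optimized the exponent 13 in Theorem 4.5, and we do not know whether its logarithmic factor or its use of randomness can be removed. All the error bounds assume strong monotonicity of every criterion.
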